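\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks[1]
\title{Polynomial Inversion of Random Fourier Sketches\\
with Arbitrarily Small Distortion}
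\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the decoding problem of compressive learning, in which a
distribution on the unit ball of $\R^d$ is known only through noisy averages
of random Fourier features. For frequency laws spread over many scales, such
as that of the Laplace kernel, we give a polynomial-time decoder that turns
this sketch into a synthetic data set. The real and synthetic data admit one
coupling under which, for every query point, the two distances to that point
agree up to a factor $1\pm\alpha$ and an additive $\eps$, except with
probability $\tau$. No separation or clusterability is assumed. With a
geometric grid of scales, the sketch size, the inverse noise tolerance and the
number of real operations are
$\poly(d)\,(\log(1/\eps)/(\alpha\tau))^{O(1/\alpha^2)}$. The order of the
exponent is optimal. The output preserves the Wasserstein distance to every
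$k$-point distribution. Consequently $k$-means and $k$-median can be solved
from the sketch with $1+\alpha$ times any approximation ratio available on
the raw data, up to a small additive error. The proofs extend tensor-train
compression and sequential Gaussian contractions from positive ReLU networks
to positive measures of unbounded support size. They then use these tools to
simulate a multiscale noisy observation of a data point.
\end{abstract}

\section{Introduction}
Compressive learning replaces a data set by one vector of averaged random
features and learns from that vector alone \cite{gbkt1}. With random Fourier
features \cite{rr}, the vector lists the characteristic function of the data
at $m$ independent frequencies. Such a sketch can be computed in one pass,
merged across machines, and perturbed for privacy. The difficulty lies in
decoding it. Gribonval, Blanchard, Keriven and Traonmilin \cite{gbkt2} proved
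clustering guarantees for the minimizer of a nonconvex least-squares problem.
They noted that these guarantees are information-theoretic, and asked for
provably good algorithms of bounded complexity \cite[Section~7]{gbkt2}.

We give such an algorithm, and show that it can recover much more than a set
of cluster centers. The decoder does not minimize the least-squares objective
and is not told the learning task. It outputs weighted points that can be
matched with the original data so that the distance to any given query point
is almost always nearly preserved. One output therefore serves for $k$-means,
$k$-median, clustering with prescribed cluster sizes, and transport to any
$k$-point target. The multiplicative loss can be made arbitrarily close to
one. One draw of the frequencies works for all data sets and all sufficiently
small perturbations of the sketch.

The starting point is Zheng's learner for positive ReLU networks
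\cite{zheng}. That learner stores Hermite moments of logarithmic order as
tensor trains, extracts coarse directions by sequential Gaussian
contractions, and refines them by localization and pruning. As a function of
the frequency, a characteristic function is also a one-hidden-layer network
with positive output weights. Its hidden vectors are the data points, and the
sketch is a labeled sample from it. Localization becomes multiplication of the
labels by a phase, together with a change of frequency scale.

Two obstacles remain. First, this network has unbounded width, so its moment
matrices need not be close to low rank in trace norm. We show that the moment
tensors still have small tensor trains in Frobenius norm, and that the
sequential decoder needs nothing more. This yields a short list of anchors
near all heavy balls at all scales. Second, anchors locate the data only up to
a constant factor. To remove that factor, we consider an experiment that
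observes a data point through Gaussian noise, at a scale set by its distance
to the anchors. The posterior mean and one extra coordinate reproduce the
distances from the point. The likelihoods of this experiment are sums of
Gaussian kernels, so the same tensor trains let us simulate it without access
to any data point.

\paragraph{Relation to prior work.}
The closest guarantee for this model is \cite[Theorem~3.1]{gbkt2}. It uses
only $\widetilde O(k^2d)$ features, drawn from a reweighted Gaussian of one
scale, but comes with no efficient decoder. It restricts the centers to be
$2\Delta$-separated. On the unit ball, its bias term for $k$-means is bounded
by $O(\sqrt{k\log(ek)}/\Delta)$ times the square root of the optimal risk.
Practical decoders \cite{keriven,byrne,belhadji} are heuristic. Huang and
Kakade \cite{hk} recover separated point sources in polynomial time from
specially correlated frequencies. Linear sketches based on hashing give
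coresets in dynamic streams \cite{fs,bflsy}; they use exact counts of grid
points and do not apply to perturbed Fourier averages.

Implicit moment estimation is due to Liu and Li \cite{ll} and Diakonikolas and
Kane \cite{dk}, and the tensor-train format to Oseledets \cite{ose}. The
ordered compression, the contraction procedure and the scheme of refinement
with pruning in Sections~\ref{sec:moments} and~\ref{sec:anchors} are taken
from \cite{zheng}, where the analysis compares with a network of width $k$.
See \cite{ddwz} for another polynomial learner for that class. Cao, Qi and
Wang \cite{cqw} use related tools for mixtures of regressions. Their proof
contains a Cauchy--Schwarz splitting like that in Lemma~\ref{lem:decoder},
and it also fixes an unknown length by an offset. Tuan and Hiep \cite{th}
combine noisy assignment to anchors with local Hermite series to estimate
finite Gaussian mixtures from samples; our bound on that assignment is the
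same as theirs. We also use Gaussian observations to decompose a measure, as
Eldan \cite{eldan} does, along with Tweedie's formula \cite{efron}, the extra
coordinate of Sohler and Woodruff \cite{sw}, and soft covering \cite{cuff}.

\section{Model and main results}
\label{sec:model}
Let $\Ball$ be the closed unit ball of $\R^d$, and let $P$ be any probability
measure on $\Ball$, for example the empirical measure of a data set. The
frequencies $\omega_1,\dots,\omega_m$ are independent draws from a known
density $\lambda$. A vector $z\in\mathbb C^m$ is an \emph{$\eta$-accurate
sketch} of $P$ if
\[
 \frac1m\sum_{j=1}^m\Bigl|z_j-\int e^{\ii\omega_j^\top x}\,dP(x)\Bigr|\le\eta .
\]
The decoder receives the frequencies and $z$.

Write $\phi_s$ for the density of $\N(0,s^2I_d)$. Call $\lambda$
\emph{$(K,S)$-broadband} if $\phi_s\le K\lambda$ for every $s\in[1,S]$. We have
$\phi_{s'}\ge\phi_s/e$ whenever $s\le s'\le(1+1/d)s$. Hence a Gaussian scale
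mixture is broadband if it gives mass at least $e/K$ to each such interval of
scales. There are two main examples.
\begin{enumerate}
\item The scale is uniform on the powers of $1+1/d$ in $[1,2S]$. Then
 $K=O(d\log(2S))$.
\item The scale is $1/|g_0|$ with $g_0\sim\N(0,1)$. These are the usual random
 features of the Laplace kernel $e^{-\norm{x-x'}}$, and $K=6(d+1)S$ suffices
 for every $S\ge1$.
\end{enumerate}

Identify $\R^d$ with $\R^d\times\{0\}\subset\R^{d+1}$. A probability measure
$Q$ on $\R^{d+1}$ is an \emph{$(\alpha,\eps,\tau)$-surrogate} for $P$ if there
is a coupling of $X\sim P$ and $\widehat X\sim Q$ such that
\begin{equation}
 \Prob\Bigl(\bigl|\norm{\widehat X-c}-\norm{X-c}\bigr|
       >\alpha\norm{X-c}+\eps\Bigr)\le\tau
 \qquad\text{for every }c\in\R^d .
 \label{eq:surrogate}
\end{equation}
The coupling does not depend on $c$.

\begin{theorem}[Inversion of Fourier sketches]
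\label{thm:main}
There are a universal constant $C$ and a randomized decoder with the following
property. Let $\alpha,\eps,\tau,\delta\in(0,1/2]$, and let $\lambda$ be
$(K,S)$-broadband, where
\[
 \Gamma=\frac{\log_2(1/\eps)}{\alpha\tau},\qquad
 S=\frac{C\sqrt{\log\Gamma}}{\alpha\eps}.
\]
Put $N_*=(Kd/\delta)^C\,\Gamma^{C/\alpha^2}$, and suppose $m\ge N_*$ and
$\eta\le1/N_*$. With probability at least $1-\delta$ over the frequencies, the
following holds for every $P$ on $\Ball$ and every $\eta$-accurate sketch of
$P$. With probability at least $1-\delta$ over its own randomness, the decoder
returns an $(\alpha,\eps,\tau)$-surrogate for $P$, supported on at most $N_*$
points of $\Ball\times[0,3]$. It uses at most $mN_*$ real operations.
\end{theorem}

For fixed $\alpha$, the first frequency law gives a cost polynomial in $d$,
$1/\tau$ and $\log(1/\eps)$. The Laplace law needs no tuning and gives a cost
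polynomial in $d$, $1/\tau$ and $1/\eps$.

Let $\mathsf W_p$ be the $p$-Wasserstein distance. The $k$-median cost
($p=1$) or $k$-means cost ($p=2$) of a set of centers is the minimum of
$\mathsf W_p(P,\nu)^p$ over probability measures $\nu$ on those centers.
Restricting the weights of $\nu$ imposes constraints on the cluster sizes.

\begin{corollary}[Clustering and transport from the sketch]
\label{cor:cluster}
Let $k\ge1$ and $\alpha,\eps,\delta\in(0,1/2]$, and use either frequency law
above. With sketch size, inverse noise level and operation count
$(d/\delta)^{O(1)}(k/(\alpha\eps))^{O(1/\alpha^2)}$, and with the probability
guarantees of Theorem~\ref{thm:main}, the decoder returns $Q$ such that
\begin{equation}
 |\mathsf W_p(Q,\nu)-\mathsf W_p(P,\nu)|\le\alpha\,\mathsf W_p(P,\nu)+\eps
 \label{eq:wasserstein}
\end{equation}
for all $p\in[1,2]$ and all probability measures $\nu$ on at most $k$ points
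of $\R^d$. Any polynomial-time $A$-approximation algorithm for weighted
Euclidean $k$-means or $k$-median then yields centers whose cost on $P$ is at
most $(1+O(\alpha))A\cdot\mathrm{OPT}+O(A\eps)$.
\end{corollary}

The exponent in Theorem~\ref{thm:main} is needed just to write down the
output, even for an algorithm that knows $P$.

\begin{theorem}[Size of surrogates]
\label{thm:lower}
Let $0<\alpha,\tau\le10^{-3}$, $\eps\le\alpha$ and
$d=\lfloor\log(1/\tau)/(1600\alpha^2)\rfloor$. Every finitely supported
$(\alpha,\eps,\tau)$-surrogate for the uniform measure on the unit sphere of
$\R^d$ has at least $\frac12e^{3d/8}=(1/\tau)^{\Omega(1/\alpha^2)}$ atoms.
\end{theorem}

\paragraph{Computational model.}
As in \cite{zheng}, we count exact operations on real numbers, including
Gaussian sampling and symmetric eigendecomposition. We also allow evaluation
of elementary functions and of $\lambda$. If a list exceeds its stated size,
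or all final weights vanish, the decoder returns the point mass at the origin.
The operation bound therefore holds on every run.

\paragraph{Notation.}
Vector norms are Euclidean and tensor norms are Frobenius. The closed ball
with center $c$ and radius $r$ is $B(c,r)$. The letter $C$ denotes universal
constants whose value may vary. We use the radii
\[
 r_\ell=2^{1-\ell},\qquad L=1+\lceil\log_2(1/\eps)\rceil,
 \qquad\text{so that }\eps/2<r_L\le\eps .
\]

\section{Observable moments and compression without a rank bound}
\label{sec:moments}
For a scale $s$ and a center $w$, define the windowed moments
\begin{equation}
 \Psi_q(s,w)=\frac1{\sqrt{q!}}\int e^{-\norm v^2/2}\,v^{\otimes q}\,dP(x),
 \qquad v=s(x-w).
 \label{eq:psi}
\end{equation}
Jensen's inequality gives $\sum_{q\ge0}\norm{\Psi_q(s,w)}^2\le1$.

For a real tensor $T$ of order $q$, let
$p_T(y)=\sum T_{i_1\cdots i_q}y_{i_1}\cdots y_{i_q}$. Let $\mathsf H_q$ be the
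Hermite tensor, defined by
$e^{g^\top v-\norm v^2/2}=\sum_q\inner{v^{\otimes q}}{\mathsf H_q(g)}/q!$.
For independent standard Gaussian vectors $g$ and $Z$, we use the standard
identities
\begin{gather}
 \E_Z\,p_T(g+\ii Z)=\inner T{\mathsf H_q(g)},\qquad
 \E|p_T(g+\ii Z)|^2=2^qq!\,\norm{\Sym T}^2,
 \label{eq:wick}\\
 \E\bigl[e^{\ii g^\top v}\mathsf H_q(g)\bigr]
   =e^{-\norm v^2/2}(\ii v)^{\otimes q}.
 \label{eq:fourier}
\end{gather}
For \eqref{eq:wick}, see \cite[Section~3]{zheng}. Identity \eqref{eq:fourier}
is Gaussian integration by parts.

\subsection{Uniform moment queries}
A tensor train of bond dimension $n$ has entries
$T_{i_1\cdots i_q}=G_1(i_1)\cdots G_q(i_q)$, where the cores $G_j(i)$ are
matrices with at most $n$ rows and columns. Call it \emph{$n$-admissible} if
$\norm T\le1$ and all core entries lie in $[-1,1]$. At order zero, $T=1$.
The sketch cannot be redrawn, so all adaptive queries must be answered
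correctly at once.

\begin{lemma}[Moment queries]
\label{lem:query}
Let $\lambda$ be $(K,S)$-broadband, let $\mathcal S\subset[1,S]$ be finite,
and let $q_*,n\ge1$ and $\xi,\delta\in(0,1/2]$. Suppose that $m$ and $1/\eta$
exceed a fixed polynomial in $K,d,n,2^{q_*},1/\xi$ and
$\log(2S|\mathcal S|/\delta)$. With probability at least $1-\delta$ over the
frequencies and $m$ auxiliary Gaussian vectors, the following holds for all
$P$ and all $\eta$-accurate sketches of $P$. For every $s\in\mathcal S$,
$\norm w\le5$, $q\le q_*$ and $n$-admissible $T$, the number
$\inner T{\Psi_q(s,w)}$ can be computed to accuracy $\xi$ in
$m\poly(d,n,q_*)$ operations.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_m$ be the auxiliary vectors, put $M=2^{q_*+2}/\xi$, and define
\[
 h(\omega,Z)=\frac{\phi_s(\omega)}{\lambda(\omega)}\,
 \operatorname{clip}_{[-M,M]}
 \Bigl(\frac{\operatorname{Re}p_T(\omega/s+\ii Z)}{\sqrt{q!}}\Bigr).
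\]
The estimate is the real part of
$\ii^{-q}m^{-1}\sum_jz_je^{-\ii\omega_j^\top w}h(\omega_j,Z_j)$. Since
$|h|\le KM$, the sketch error contributes at most $KM\eta\le\xi/4$.

The weight $\phi_s/\lambda$ turns expectations into ones in which $\omega/s$
is standard Gaussian. By \eqref{eq:wick}, clipping changes the multiplier by
at most $2^q/M\le\xi/4$ in $L^1$. By \eqref{eq:fourier}, for $u=x-w$ and
$v=su$,
\[
 \Bigl|\ii^{-q}\,\E[e^{\ii\omega^\top u}h(\omega,Z)]
   -e^{-\norm v^2/2}\inner T{v^{\otimes q}}/\sqrt{q!}\Bigr|\le\xi/4 .
\]
It remains to show that the empirical mean of $e^{\ii\omega^\top u}h$ is within
$\xi/2$ of its expectation, uniformly in $u$ and $T$. Integration over $P$ then
proves the lemma.

Fix $s$ and $q$, and pad the cores with zeros. The vector $u$ and the core
entries range over a subset of $[-6,6]^{d+qn^2d}$. In the maximum norm on these
parameters, $e^{\ii\omega^\top u}h$ has Lipschitz constant at most
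\[
 \frac{\phi_s(\omega)}{\lambda(\omega)}
 \Bigl(M\norm\omega_1+q\bigl(n\norm{\omega/s+\ii Z}_1\bigr)^q\Bigr).
\]
Its expectation is at most $H=MSd+q_*(2ndq_*)^{q_*}$. Put
$\delta'=\delta/(2|\mathcal S|(q_*+1))$. By Markov's inequality, the empirical
mean of the Lipschitz constant is at most $H/\delta'$, except with probability
$\delta'$. Take a net of the parameter set with mesh $\xi\delta'/(8H)$. The
logarithm of its size is polynomial in the stated quantities. Hoeffding's
inequality gives deviation at most $\xi/4$ on the whole net, except with
probability $\delta'$. Passing from the net to all parameters adds at most
$\xi/4$. A union bound over $s$ and $q$ finishes the proof.
\end{proof}

Until Section~\ref{sec:proof}, we assume that all queries are answered to the
requested accuracy.

\subsection{Tensor trains for arbitrary positive measures}
The next lemma uses the ordered compression of \cite{zheng}. Here the
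discarded part of a moment matrix may carry almost all of its trace. Its
operator norm is small, however, and this is enough.

\begin{lemma}[Compression of a moment tensor]
\label{lem:tt}
Let $q\ge1$, $\zeta\in(0,1)$ and $n=\lceil3qe^q/\zeta^2\rceil$. One can compute
a tensor train $\widehat\Psi$ of bond dimension $n$ with
$\norm{\widehat\Psi-\Psi_q(s,w)}\le\zeta$. This takes $\poly(d,n)$ operations
and $n$-admissible queries, of order at most $2q$ and accuracy $1/(4n^2d)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $u=s(x-w)/\sqrt q$, weighted by $e^{-q\norm u^2/2}$.
Since $ye^{-y/2}\le1$ for $y\ge0$,
\begin{equation}
 \int\norm u^{2j}\,d\mu\le1\qquad(0\le j\le q).
 \label{eq:trace}
\end{equation}
We have $\int u^{\otimes j}d\mu=\sqrt{j!}\,q^{-j/2}\Psi_j(s,w)$. For $j\le2q$
the scalar factor is at most $2$, because $j!\le(q+1/2)^j$. Thus the moments
of $\mu$ can be queried to accuracy $1/(2n^2d)$.

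Put $M_j=\int u^{\otimes j}(u^{\otimes j})^\top d\mu$ and $V_0=1$. For
$j=1,\dots,q$, let $U_j=V_{j-1}\otimes I_d$ and form a symmetric entrywise
estimate of $U_j^\top M_jU_j$. Let the columns of $R_j$ be its top $n$
orthonormal eigenvectors, or all of them if there are fewer, and set
$V_j=U_jR_j$. The matrices $R_j$ serve as cores, so each query is admissible.
The estimated matrix has at most $nd$ rows, and hence operator error at most
$1/(2n)$.

Let $E_j=U_jU_j^\top-V_jV_j^\top$ project onto the discarded space. The matrix
$U_j^\top M_jU_j$ is positive semidefinite with trace at most one, so its
$(n+1)$st eigenvalue is at most $1/n$. Weyl's inequality gives
$\norm{E_jM_jE_j}_{\mathrm{op}}\le2/n$.

Let $\Phi=\int u^{\otimes q}d\mu$, and define operators on $L^2(\mu)$ by
\[
 \mathcal Af=\int f\,E_ju^{\otimes j}\,d\mu,\qquad
 \mathcal Bf=\int f\,u^{\otimes(q-j)}\,d\mu .
\]
Flattening $(E_j\otimes I)\Phi$ after its $j$th index gives
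$\mathcal A\mathcal B^*$. Moreover $\mathcal A\mathcal A^*=E_jM_jE_j$, and
$\mathcal B$ has Hilbert--Schmidt norm at most one by \eqref{eq:trace}.
Therefore $\norm{(E_j\otimes I)\Phi}^2\le2/n$. The projectors $E_j\otimes I$
are mutually orthogonal and sum to $I-V_qV_q^\top$. Hence
\[
 \norm{\Phi-V_qV_q^\top\Phi}^2\le2q/n .
\]
Estimating the at most $n$ coordinates of $V_q^\top\Phi$ adds at most $1/n$ to
the squared error. Finally $\Psi_q=q^{q/2}\Phi/\sqrt{q!}$ and $q^q/q!\le e^q$,
so the squared error for $\Psi_q$ is at most $3qe^q/n\le\zeta^2$.
\end{proof}

\subsection{Locally smoothed densities}
For $w\in\Ball$ and $\sigma>0$, define a function with values in $\R^{1+d}$ by
\begin{equation}
 F_{s,w,\sigma}(y)=\int e^{-s^2\norm{x-w}^2/2}
   \Bigl(1,\frac{x-w}\sigma\Bigr)\phi_\sigma(y-x)\,dP(x).
 \label{eq:F}
\end{equation}

\begin{lemma}[Evaluation of a smoothed density]
\label{lem:density}
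If $s\sigma\ge2$ and $\xi\in(0,1)$, there is a randomized evaluator
$\widetilde F$ with
\[
 \int\E\norm{\widetilde F(y)-F_{s,w,\sigma}(y)}\,dy\le\xi .
\]
Its queries have order $O(\log(2/\xi))$. Their number, bond dimension and
inverse accuracy, and the cost of one evaluation, are $\poly(d,1/\xi)$.
\end{lemma}

\begin{proof}
Put $\varrho=1/(s\sigma)\le1/2$, $g=(y-w)/\sigma$ and $v=s(x-w)$. Then
$\phi_\sigma(y-x)/\phi_\sigma(y-w)=\exp(\varrho g^\top v-\varrho^2\norm v^2/2)$.
The Hermite generating function gives
\[
 F_{s,w,\sigma}(y)=\phi_\sigma(y-w)\,\bigl(G(g),\nabla G(g)\bigr),\qquad
 G=\sum_{q\ge0}\varrho^q\inner{\Psi_q(s,w)}{\mathsf H_q}/\sqrt{q!}.
\]
It suffices to approximate $(G,\nabla G)$ with root mean square error $\xi$
under the standard Gaussian.

For $q\le q_0=\lceil\log_2(8/\xi^2)\rceil$, compute $\widehat\Psi_q$ with error
$\xi/4$, by Lemma~\ref{lem:tt} or by one query when $q=0$. Let $\widehat G$ be
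the corresponding finite series. A series
$f=\sum_q\inner{T_q}{\mathsf H_q}/\sqrt{q!}$ satisfies
$\E(f^2+\norm{\nabla f}^2)=\sum_q(1+q)\norm{\Sym T_q}^2$. The mean square
error of $(\widehat G,\nabla\widehat G)$ is therefore at most
\[
 \frac{\xi^2}{16}\sum_{q\ge0}(1+q)4^{-q}+\sum_{q>q_0}(1+q)4^{-q}\le\frac{\xi^2}4 .
\]
Let $p=\sum_{q\le q_0}\varrho^qp_{\widehat\Psi_q}/\sqrt{q!}$. Both $p$ and
$\nabla p$ can be evaluated from the cores. By \eqref{eq:wick}, the real part
of $(p,\nabla p)(g+\ii Z)$ is unbiased for $(\widehat G,\nabla\widehat G)(g)$.
Homogeneous polynomials of different degrees in $g+\ii Z$ are orthogonal, and
$\norm{\widehat\Psi_q}\le2$. So the second moment is at most
$4\sum_q4^{-q}(2^q+q2^{q-1})=12$. Averaging $\lceil48/\xi^2\rceil$ draws of $Z$
adds at most $\xi^2/4$ to the mean square error.
\end{proof}

\section{Anchors from sequential Gaussian contractions}
\label{sec:anchors}
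Let $\Theta$ be a tensor train of order $t$ and norm one. We apply the
contractions of \cite{zheng} to $\Theta$ and record a vector at every step. At
step $j=1,\dots,t$, flatten the current tensor to a matrix $A_j$ with $d$
rows. The matrix $\Sigma_j=A_jA_j^\top$ has trace one. Record a unit leading
eigenvector $v_j$ of $\Sigma_j$. Draw $g_j$ from the density
$\phi_1(g)\,g^\top\Sigma_jg$, contract the first index with $g_j$, and
normalize.

The cost is polynomial in the size of the train. To draw $g_j$, pick an
eigenvector of $\Sigma_j$ with probability equal to its eigenvalue. Use a
$\chi_3$ variable with a random sign along it, and standard Gaussians in the
other directions. The normalizations telescope, so the joint density of the
draws relative to standard Gaussian measure is
\begin{equation}
 \prod_{j=1}^tg_j^\top\Sigma_jg_j=\inner\Theta{g_1\otimes\cdots\otimes g_t}^2 .
 \label{eq:joint}
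\end{equation}

\begin{lemma}[Decoding from overlap alone]
\label{lem:decoder}
Let $\kappa=10^{-6}$. For every unit vector $u$, with probability at least
$(\inner\Theta{u^{\otimes t}}-e^{-\kappa t})_+^2$, one of the vectors $\pm v_j$
is within $1/8$ of $u$.
\end{lemma}

\begin{proof}
Call step $j$ aligned if $b_j:=1-u^\top\Sigma_ju\le1/256$. At an aligned step,
\[
 2-2b_j\le u^\top\Sigma_ju+v_j^\top\Sigma_jv_j
 \le\norm{uu^\top+v_jv_j^\top}_{\mathrm{op}}=1+|u^\top v_j|,
\]
so $\min_\pm\norm{u\pm v_j}^2\le4b_j\le1/64$.

Consider a step that is not aligned. Let $g$ be standard Gaussian, put
$h=|u^\top g|$, and let $\bar h=\sqrt{(1-b_j)h^2+b_j}$. Then
$\E[g^\top\Sigma_jg\mid h]=\bar h^2$ and $\E h^2=\E\bar h^2=1$. Jensen's
inequality and Cauchy--Schwarz give
\[
 \E\Bigl[h\sqrt{g^\top\Sigma_jg}\Bigr]\le\E[h\bar h]
 =1-\tfrac12\E(h-\bar h)^2
 \le1-\tfrac18\bigl(\E|h^2-\bar h^2|\bigr)^2\le1-\kappa .
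\]
The last step uses $\E|h^2-\bar h^2|=b_j\E|h^2-1|\ge0.96/256$.

Now let $g_1,\dots,g_t$ be independent standard Gaussians. By \eqref{eq:joint},
\[
 \inner\Theta{u^{\otimes t}}
 =\E\Bigl[\inner\Theta{g_1\otimes\cdots\otimes g_t}\prod_ju^\top g_j\Bigr]
 \le\E\prod_j|u^\top g_j|\sqrt{g_j^\top\Sigma_jg_j}.
\]
The matrix $\Sigma_j$ depends only on $g_1,\dots,g_{j-1}$. Integrating from the
last step backward, the sequences with no aligned step contribute at most
$(1-\kappa)^t$. By Cauchy--Schwarz and \eqref{eq:joint}, the other sequences
contribute at most the square root of the probability that the procedure has
an aligned step.
\end{proof}

\begin{proposition}[Anchors at all scales]
\label{prop:anchors}
Let $\gamma=10^{-4}$, $C_0=1+2/\gamma$ and $\tau,\delta\in(0,1/2]$. A
randomized procedure returns, with probability at least $1-\delta$, a nonempty
set $D\subset\Ball$ of at most $L\tau^{-C}$ points such that
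\begin{equation}
 P\{x:\dist(x,D)>C_0\norm{x-c}+r_L\}\le\tau\qquad\text{for every }c\in\R^d .
 \label{eq:anchors}
\end{equation}
Its queries have order $O(\log(1/\tau))$. Their bond dimension and inverse
accuracy, and the numbers of queries and operations, are
$\poly(d,L,1/\tau,\log(1/\delta))$.
\end{proposition}

\begin{proof}
Choose an even integer $t\ge4$ with $t=O(\log(1/\tau))$ such that
\[
 \beta:=\tau e^{-6\gamma^2t}/t\ge8e^{-\kappa t},\qquad
 p_0:=\tau e^{-t/100}/4\ge e^{-t/72}.
\]
This is possible because $6\gamma^2<\kappa/2$. Call $c\in\Ball$
\emph{$\ell$-heavy} if $P(B(c,\gamma r_\ell))\ge\tau$. We construct sets
$D_\ell\subset\Ball$ of size at most $1/p_0$ such that every $\ell$-heavy point
is within $r_\ell$ of $D_\ell$. Start with $D_0=\{0\}$.

\emph{One refinement.} Put $r=r_\ell$ and $s=\sqrt t/r$, and let $e_1$ be the
first coordinate vector. Consider all centers $w'=w+i\gamma re_1$ with
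$w\in D_\ell$ and integer $0\le i\le2/\gamma$. They have norm at most $5$. For
each, approximate $\Psi_t(s,w')$ within $\beta/2$ by Lemma~\ref{lem:tt}. If the
approximation is nonzero, normalize it and run the contraction procedure
$\lceil25\beta^{-2}\log(L/(\tau\delta))\rceil$ times. The candidates are the
points $w'\pm rv_j$, projected onto $\Ball$. For each candidate $y$, query
$\Psi_0(s,y)$ to accuracy $p_0$, and accept $y$ if the answer is at least
$3p_0$. Let $D_{\ell+1}$ be a maximal set of accepted candidates with mutual
distances greater than $r/3$.

\emph{Size.} An accepted $y$ has $\Psi_0(s,y)\ge2p_0$. Points outside
$B(y,r/6)$ contribute at most $e^{-t/72}\le p_0$, so this ball has mass at
least $p_0$. The balls around the points of $D_{\ell+1}$ are disjoint. Hence
$|D_{\ell+1}|\le1/p_0$.

\emph{Coverage.} Fix a maximal set of $\ell$-heavy points with mutual distances
greater than $2\gamma r$. It has at most $1/\tau$ elements. Let $c$ be one of
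them, and take $w\in D_\ell$ within $r$ of $c$. As $i$ increases, $\norm{c-w'}$
starts at most $r$, ends at least $r$, and changes by at most $\gamma r$ per
step. So some $w'$ has $r\le\norm{c-w'}\le(1+\gamma)r$. Put
$u=(c-w')/\norm{c-w'}$ and $x'=(x-w')/r$. Then
\[
 \inner{\Psi_t(s,w')}{u^{\otimes t}}
 =\frac{(t/e)^{t/2}}{\sqrt{t!}}
  \int\Bigl[(u^\top x')\,e^{(1-\norm{x'}^2)/2}\Bigr]^t\,dP(x).
\]
The prefactor is at least $1/t$, and the integrand is nonnegative because $t$
is even. For $x\in B(c,\gamma r)$, write $x'=(1+b)u+b'$ with $b'\perp u$. Then
$b^2+\norm{b'}^2\le4\gamma^2$, and the logarithm of the bracket is
\[
 \log(1+b)-b-\tfrac12(b^2+\norm{b'}^2)\ge-6\gamma^2 .
\]
Thus the overlap is at least $\beta$. Since $\norm{\Psi_t}\le1$, the normalized
approximation has overlap at least $\beta/3$. By Lemma~\ref{lem:decoder}, each
run gives a candidate $y$ within $(1/8+\gamma)r$ of $c$ with probability at
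least $(\beta/3-\beta/8)^2\ge\beta^2/25$. This candidate is accepted, because
\[
 \Psi_0(s,y)\ge\tau e^{-t(1/8+2\gamma)^2/2}\ge4p_0 .
\]
A union bound makes this happen for every chosen $c$ at every level, except
with probability $\delta$. Every $\ell$-heavy point is then within
$(2\gamma+1/8+\gamma+1/3)r<r_{\ell+1}$ of $D_{\ell+1}$. An $(\ell+1)$-heavy
point is $\ell$-heavy, so the induction continues.

\emph{Conclusion.} Let $D=D_0\cup\dots\cup D_L$. In \eqref{eq:anchors} we may
assume $c\in\Ball$, since projection onto $\Ball$ does not increase
$\norm{x-c}$. Let $\ell\le L$ be the largest index with
$\dist(c,D_\ell)\le r_\ell$. Then $\dist(x,D)\le\norm{x-c}+r_\ell$, which
suffices if $\ell=L$. Otherwise $c$ is not $(\ell+1)$-heavy. The ball
$B(c,\gamma r_\ell/2)$ then has mass less than $\tau$, and
$r_\ell\le2\norm{x-c}/\gamma$ outside it.
\end{proof}

\section{A multiscale observation of a data point}
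\label{sec:channel}
Fix a set $D$ given by Proposition~\ref{prop:anchors} with $\tau/8$ in place of
$\tau$. Thus $L+1$ and $|D|$ are at most $\Gamma^{O(1)}$. With a sufficiently
large universal $C_1$, set
\begin{equation}
 a=\frac{\alpha}{800C_0^2},\qquad J=\lceil C_1a^{-2}\log\Gamma\rceil,\qquad
 \sigma_\ell=\frac{6r_\ell}{\sqrt J},\qquad
 \theta_\ell(v)=e^{-\norm v^2/(2r_\ell^2)}.
 \label{eq:parameters}
\end{equation}
The following experiment is used only in the analysis.
\begin{enumerate}
\item Draw $X\sim P$ and $Y_{L+1}\sim\N(X,\sigma_{L+1}^2I_d)$. For
 $\ell=L,\dots,0$, add independent $\N(0,3\sigma_{\ell+1}^2I_d)$ noise to
 $Y_{\ell+1}$ to obtain $Y_\ell$. Given $X$, the law of $Y_\ell$ is
 $\N(X,\sigma_\ell^2I_d)$.
\item Let $W_\ell$ be the anchor nearest to $Y_\ell$, with ties broken in a
 fixed order.
\item Given these variables, draw independent counts
 $N_\ell\sim\operatorname{Bin}(J,\theta_\ell(X-W_\ell))$ for $0\le\ell\le L$.
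 Put $N_{L+1}=0$.
\end{enumerate}
For $0\le\ell\le L$, define the event $\mathcal E_\ell$ that selects level
$\ell$, and the outcome reported at that level:
\[
 \mathcal E_\ell=\{N_\ell\ge J/2>N_{\ell+1}\},\qquad
 O_\ell=(\ell,W_\ell,W_{\ell+1},N_\ell,Y_{\ell+1},Y_\ell).
\]
Define a finite measure on pairs $(x,o)$ by
\[
 \Pi(\,\cdot\,)=\sum_{\ell=0}^L\Prob\bigl(\mathcal E_\ell,\ (X,O_\ell)\in\cdot\,\bigr).
\]
For an outcome $o=(\ell,w,w',n,y,y')$, we write $r=r_\ell$ and
$\sigma=\sigma_{\ell+1}=3r/\sqrt J$. Its posterior mean and estimated squared
radius are
\[
 \bar x(o)=\E[X\mid\mathcal E_\ell,\,O_\ell=o],\qquad
 \rho(o)^2=2r^2\log(J/n)\le1.39\,r^2 .
\]
For a signed measure, $\norm\cdot_1$ denotes its total variation norm.

\begin{lemma}[What an outcome determines]
\label{lem:channel}
The first marginal of $\Pi$ is within $\tau/40$ of $P$ in $\norm\cdot_1$. For
every $c\in\R^d$, the following hold outside a set of $\Pi$-measure at most
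$\tau/5$:
\begin{gather}
 r\le3C_0(\norm{x-c}+r_L),\qquad \norm{x-w}\le1.2\,r,\qquad
 \bigl|\norm{x-w}^2-\rho^2\bigr|\le5ar^2,
 \label{eq:radial}\\
 |(x-\bar x)^\top(c-w)|\le ar\norm{c-w},
 \label{eq:linear}\\
 \norm{\bar x-w}^2\le\rho^2+6ar^2 .
 \label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
Call the experiment typical if, for all $\ell\le L$,
\[
 \norm{X-W_\ell}\le\dist(X,D)+ar_\ell,\qquad
 |N_\ell/J-\theta_\ell(X-W_\ell)|\le a .
\]
Let $w_0$ be the anchor nearest to $X$, and write $Y_\ell=X+\sigma_\ell Z$.
Expanding $\norm{Y_\ell-W_\ell}^2\le\norm{Y_\ell-w_0}^2$ gives
\[
 \norm{X-W_\ell}^2-\norm{X-w_0}^2\le2\sigma_\ell Z^\top(W_\ell-w_0).
\]
Since $\norm{W_\ell-w_0}\le\norm{X-W_\ell}+\norm{X-w_0}$, the first condition
can fail only if $Z^\top(w-w_0)>(a\sqrt J/12)\norm{w-w_0}$ for some $w\in D$.
By Gaussian and Hoeffding tail bounds, the experiment is atypical with
probability at most
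\[
 p_J=(L+1)(|D|+2)e^{-a^2J/288}.
\]

\emph{Selection of a level.} Suppose the experiment is typical. As $a<1/100$,
\[
 \norm{X-W_\ell}\le r_\ell\ \Longrightarrow\ N_\ell\ge J/2\
 \Longrightarrow\ \theta_\ell(X-W_\ell)\ge0.49\
 \Longrightarrow\ \norm{X-W_\ell}\le1.2\,r_\ell .
\]
In particular $N_0\ge J/2$, because $r_0=2$. If $N_{\ell+1}\ge J/2$, then
$\dist(X,D)\le0.6\,r_\ell$, so $\norm{X-W_\ell}\le r_\ell$ and $N_\ell\ge J/2$.
Hence exactly one $\mathcal E_\ell$ occurs. It follows that the first marginal
of $\Pi$ is within $(L+1)p_J$ of $P$. Atypical experiments contribute mass at
most $(L+1)p_J$ to $\Pi$, and the first marginal of the remaining part is at
most $P$.

\emph{Radial bounds.} Suppose the experiment is typical and $\mathcal E_\ell$
occurs. If $\ell<L$, then $\norm{X-W_{\ell+1}}>r_{\ell+1}$, so
$\dist(X,D)\ge(1-a)r_{\ell+1}\ge r_\ell/3$. Thus in all cases
$r\le\max\{3\dist(X,D),r_L\}$. By \eqref{eq:anchors}, the first bound in
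\eqref{eq:radial} holds outside a further mass $\tau/8$. The second was shown
above. The third follows from
\[
 \bigl|\norm{X-w}^2-\rho^2\bigr|
 =2r^2\,|\log\theta_\ell(X-w)-\log(n/J)|\le2r^2a/0.49 .
\]

\emph{Linear functionals.} Fix $\ell$ and a unit vector $u$. The variable
$G=u^\top(Y_{\ell+1}-X)/\sigma$ is standard Gaussian. Put
$\bar G=\E[G\mid\mathcal E_\ell,O_\ell]$. The outcome contains $Y_{\ell+1}$, so
on $\mathcal E_\ell$ we have $u^\top(X-\bar x)=\sigma(\bar G-G)$. By Jensen's
inequality,
\[
 \E[\one_{\mathcal E_\ell}e^{\bar G^2/4}]
 \le\E[\one_{\mathcal E_\ell}e^{G^2/4}]\le\sqrt2 .
\]
So $|G|$ and $|\bar G|$ are both at most $a\sqrt J/6=ar/(2\sigma)$ on
$\mathcal E_\ell$, outside probability $3e^{-a^2J/144}$. Take a union bound
over $\ell$ and the directions of the nonzero vectors $c-w$ with $w\in D$.
Then \eqref{eq:linear} fails on mass at most $3p_J$.

\emph{The posterior mean.} Given $X$ and $W_\ell$, Markov's inequality bounds
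the probability of $\mathcal E_\ell$ by $2\theta_\ell(X-W_\ell)$. Therefore
\[
 \E[\one_{\mathcal E_\ell}\norm{X-W_\ell}^4]
 \le2r^4\sup_{b\ge0}b^4e^{-b^2/2}\le5r^4 .
\]
On $\mathcal E_\ell$, let $U=(\norm{X-w}^2-\rho^2-5ar^2)_+/r^2$. It vanishes on
typical experiments, so Cauchy--Schwarz gives
$\E[\one_{\mathcal E_\ell}U]\le\sqrt{5p_J}$. By Jensen's inequality,
\[
 \norm{\bar x-w}^2\le\rho^2+5ar^2+r^2\,\E[U\mid\mathcal E_\ell,O_\ell].
\]
By Markov's inequality, \eqref{eq:mean} fails on mass at most
$(L+1)\sqrt{5p_J}/a$.

The quantities $L+1$, $|D|$, $1/a$ and $1/\tau$ are all $\Gamma^{O(1)}$. For
large $C_1$, each of $(L+1)p_J$, $3p_J$ and $(L+1)\sqrt{5p_J}/a$ is therefore
at most $\tau/40$. The exceptional mass is at most $\tau/8+3\tau/40=\tau/5$.
\end{proof}

Given an outcome and an approximation $\tilde x\in\Ball$ of its posterior mean,
define the synthetic point
\begin{equation}
 \hat x=\Bigl(\tilde x,\ \sqrt{(\rho^2-\norm{\tilde x-w}^2)_+}\Bigr)
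 \in\Ball\times[0,3].
 \label{eq:lift}
\end{equation}
The last coordinate restores the length that is lost by averaging.

\begin{lemma}[Distortion of the synthetic point]
\label{lem:distortion}
If \eqref{eq:radial}--\eqref{eq:mean} hold and $\norm{\tilde x-\bar x}\le ar$,
then $\bigl|\norm{\hat x-c}-\norm{x-c}\bigr|\le\alpha\norm{x-c}+\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, $\norm{\bar x-w}\le1.21\,r$, and so
$\norm{\tilde x-w}^2\le\rho^2+9ar^2$. Since
$\norm{\hat x-w}^2=\max\{\rho^2,\norm{\tilde x-w}^2\}$, this squared length is
within $14ar^2$ of $\norm{x-w}^2$. Put $R=\norm{x-c}$, so that
$\norm{c-w}\le R+1.2\,r$. Expanding both squared distances around $w$ gives
\begin{align*}
 \bigl|\norm{\hat x-c}^2-R^2\bigr|
 &\le14ar^2+2|(x-\tilde x)^\top(c-w)|
 \le14ar^2+4ar(R+1.2\,r)\\
 &\le200C_0^2a\,(R+r_L)^2\le\alpha\max\{R,r_L\}^2 .
\end{align*}
If $R\ge r_L$, divide by $\norm{\hat x-c}+R\ge R$. Otherwise the two distances
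differ by at most $\sqrt\alpha\,r_L\le\eps$.
\end{proof}

\section{Simulating the observation from the sketch}
\label{sec:simulation}
\subsection{Likelihoods and posterior means}
Let $\mathcal I$ be the set of types $\iota=(\ell,w,w',n)$ with $0\le\ell\le L$,
$w,w'\in D$ and integer $J/2\le n\le J$. Define a probability measure $\pi$ on
outcomes by drawing $\iota$ uniformly, then $y\sim\N(w,\sigma^2I_d)$, and then
$y'\sim\N(y,3\sigma^2I_d)$. The decoder can sample from $\pi$.

Let $\chi(o)$ indicate that $w$ is the anchor nearest to $y'$ and $w'$ is the
anchor nearest to $y$. Put
\[
 \psi_\iota(x)=\Prob\bigl(\operatorname{Bin}(J,\theta_\ell(x-w))=n\bigr)\,
 \Prob\bigl(\operatorname{Bin}(J,\theta_{\ell+1}(x-w'))<J/2\bigr),
\]
omitting the second factor when $\ell=L$. By construction, $\Pi$ has density
\begin{equation}
 f(x,o)=|\mathcal I|\,\chi(o)\,\psi_\iota(x)\,
        \frac{\phi_\sigma(y-x)}{\phi_\sigma(y-w)}
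 \label{eq:likelihood}
\end{equation}
with respect to $P\otimes\pi$. Since $n\ge J/2$, we have
$\psi_\iota(x)^2\le4^Je^{-J\norm{x-w}^2/(2r^2)}$. The Gaussian ratio has second
moment $e^{\norm{x-w}^2/\sigma^2}=e^{J\norm{x-w}^2/(9r^2)}$. Hence
\begin{equation}
 \int f(x,o)^2\,d\pi(o)\le V:=|\mathcal I|^2\,4^J\qquad\text{for every }x .
 \label{eq:variance}
\end{equation}
Define
\[
 A(o)=\int f(x,o)\,dP(x),\qquad B(o)=\int\frac{x-w}r\,f(x,o)\,dP(x).
\]
Then $A$ is the density of the second marginal of $\Pi$, and $\bar x=w+rB/A$
wherever $A>0$.

\begin{lemma}[Evaluation of the posterior]
\label{lem:posterior}
For $\xi\in(0,1)$ there are randomized evaluators $\widetilde A\ge0$ and
$\widetilde B$ such that
\[
 \E_{o\sim\pi}\,\E\bigl[|\widetilde A(o)-A(o)|+\norm{\widetilde B(o)-B(o)}\bigr]\le\xi .
\]
They use at most $(J+1)^2$ calls to Lemma~\ref{lem:density} per outcome, each
with accuracy $\xi/(3\cdot9^J|\mathcal I|)$.
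\end{lemma}

\begin{proof}
Each factor of $\psi_\iota$ is a polynomial in its success probability. The
absolute values of its coefficients sum to at most
$\sum_n\binom Jn2^{J-n}=3^J$. Thus
\[
 \psi_\iota(x)=\sum_{j=n}^J\sum_{j'=0}^Jb_{jj'}\,
   \theta_\ell(x-w)^j\,\theta_{\ell+1}(x-w')^{j'},\qquad
 \sum_{j,j'}|b_{jj'}|\le9^J .
\]
Completing the square writes each product of kernels as
$h\,e^{-s^2\norm{x-\bar w}^2/2}$. Here $s^2=(j+4j')/r^2$, and
$\bar w\in\Ball$ lies between $w$ and $w'$. Evaluation at $x=\bar w$ shows that
$h\le\theta_\ell(\bar w-w)$. So $h\le1$ and $h\norm{\bar w-w}/r\le1$. Also
$s\sigma\ge3/\sqrt2>2$, because $j\ge J/2$.

Now write
\[
 \frac{x-w}r=\frac{\bar w-w}r+\frac\sigma r\cdot\frac{x-\bar w}\sigma .
\]
Apart from the factor $b_{jj'}|\mathcal I|\chi(o)/\phi_\sigma(y-w)$, the
contribution of this term to $(A,B)$ is a known linear function of
$F_{s,\bar w,\sigma}(y)$. Since $\sigma\le r$, an error of norm $e$ in $F$ causes
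errors in the two parts that sum to at most $3e$. Substitute the evaluators of
Lemma~\ref{lem:density}. Integration against $\pi$ cancels
$|\mathcal I|/\phi_\sigma(y-w)$ and leaves a sum over types and an integral in
$dy$. The total expected error is at most $3\cdot9^J|\mathcal I|$ times the
accuracy of the evaluators. Replacing $\widetilde A$ by its positive part does
not increase the error.
\end{proof}

Apply the lemma with $\xi=a\tau\delta/200$. From now on, include the independent
randomness of the evaluators in the outcome $o$; this changes neither $f$ nor
$\bar x$. Let $\tilde x(o)$ be the projection of $w+r\widetilde B/\widetilde A$
onto $\Ball$, or $w$ if $\widetilde A=0$. Define $\hat x(o)$ by \eqref{eq:lift},
and put
\[
 \mathcal B_c=\bigl\{(x,o):\bigl|\norm{\hat x(o)-c}-\norm{x-c}\bigr|
   >\alpha\norm{x-c}+\eps\bigr\}.
\]
Write $e(o)=|\widetilde A-A|+\norm{\widetilde B-B}$. The outcomes with $e>aA/5$
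have $\Pi$-measure $\E_\pi[A\one_{\{e>aA/5\}}]\le5\xi/a\le\tau/40$. For any
other outcome satisfying \eqref{eq:mean}, we have $\norm B\le2A$ and
$\widetilde A\ge A/2$. Hence
\[
 \frac{\norm{\tilde x-\bar x}}r
 \le\frac{\norm{\widetilde B-B}+2|\widetilde A-A|}{\widetilde A}
 \le\frac{4e}A\le a .
\]
Lemmas~\ref{lem:channel} and~\ref{lem:distortion} now give
\begin{equation}
 \Pi(\mathcal B_c)\le\tau/4\qquad\text{for every }c\in\R^d .
 \label{eq:bad}
\end{equation}

\subsection{The decoder and its coupling}
\label{sec:proof}
The decoder computes $D$ and draws $M$ independent outcomes
$o_1,\dots,o_M\sim\pi$, where $M$ is a sufficiently large polynomial in
$V,d,1/\tau,1/\delta$. It returns
\[
 Q=\sum_{i=1}^Mq_i\,\delta_{\hat x(o_i)},\qquad
 q_i=\frac{\widetilde A(o_i)}{\sum_j\widetilde A(o_j)} .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define a measure on $\Ball\times\{1,\dots,M\}$ by
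$\Pi_M(dx,i)=f(x,o_i)P(dx)/M$, and identify $i$ with $o_i$. We show that it
gives little mass to every $\mathcal B_c$, and then correct its marginals.

\emph{Uniformity in the query point.} Fix $x$. The pair $(x,o)$ belongs to
$\mathcal B_c$ exactly when $\hat x(o)$ lies outside a spherical shell in
$\R^{d+1}$. Balls in $\R^{d+1}$ have VC dimension $d+2$. As $c$ varies, there
are therefore at most $(M+1)^{2(d+2)}$ membership patterns on $M$ outcomes.
Symmetrization, the maximal inequality for finitely many Rademacher sums, and
\eqref{eq:variance} give
\[
 \E\sup_c\Bigl|\frac1M\sum_if(x,o_i)\one_{\mathcal B_c}(x,o_i)
   -\int f(x,o)\one_{\mathcal B_c}(x,o)\,d\pi(o)\Bigr|
 \le C\sqrt{\frac{Vd\log(M+1)}M}.
\]
It suffices to take rational $c$, since $\mathcal B_c$ is defined by a strict
inequality. Integrate over $P$ and use \eqref{eq:bad}. By Markov's inequality,
$\sup_c\Pi_M(\mathcal B_c)\le3\tau/8$, except with probability $\delta/12$.

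\emph{Marginals.} Let $e_1$ be the distance in $\norm\cdot_1$ from the first
marginal of $\Pi_M$ to $P$. By \eqref{eq:variance}, the first marginals of
$\Pi_M$ and $\Pi$ differ by at most $\sqrt{V/M}$ in expectation. Put
$e_2=M^{-1}\sum_i|\widetilde A(o_i)-A(o_i)|$, so that $\E e_2\le\xi$. By
Lemma~\ref{lem:channel} and Markov's inequality, $e_1,e_2\le\tau/8$, except with
probability $\delta/6$. The total mass of $\Pi_M$ is within $e_1$ of one. Its
second marginal $(A(o_i)/M)_i$ is therefore within $e_1+2e_2$ of $(q_i)_i$.

Scale $\Pi_M$ down as a function of $x$ until its first marginal is at most $P$.
Then scale it down as a function of $i$ until its second marginal is at most
$q$. These steps remove mass at most $e_1$ and $e_1+2e_2$, so at least
$1-3e_1-2e_2$ remains. Complete the result to a coupling of $P$ and $q$ by
adding the normalized product of the two marginal deficits. Under this
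coupling, every $\mathcal B_c$ has probability at most
$3\tau/8+3e_1+2e_2\le\tau$. This proves \eqref{eq:surrogate}.

\emph{Complexity and success probability.} Let $t$ be the order used in
Proposition~\ref{prop:anchors}. All queries use scales in the fixed set
\[
 \mathcal S=\{\sqrt j/r_\ell:\ j\in\mathbb Z,\ 4\le j\le\max\{t,5J\},\
   0\le\ell\le L\}\subset[1,S].
\]
We have $J=O(\alpha^{-2}\log\Gamma)$ and $|\mathcal I|\le\Gamma^{O(1)}$. By
Proposition~\ref{prop:anchors} and Lemmas~\ref{lem:density}
and~\ref{lem:posterior}, the query orders are at most
$q_*=O(\alpha^{-2}\log\Gamma+\log(1/\delta))$. The bond dimensions, inverse
accuracies, number of queries, number of other operations, and $M$ are all at
most $(d/\delta)^{O(1)}\Gamma^{O(1/\alpha^2)}$. These bounds do not depend on
$P$ or on the sketch. For large $C$, Lemma~\ref{lem:query} thus applies with
failure probability $\delta^2/4$, and the operation count is at most $mN_*$.

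By Markov's inequality, with probability at least $1-\delta$ the frequencies are
such that the auxiliary vectors fail with probability at most $\delta/4$. Fix
such frequencies, and then any $P$ and any $\eta$-accurate sketch. Run
Proposition~\ref{prop:anchors} with failure probability $\delta/4$. The sampling
step fails with probability at most $\delta/4$. The total is less than $\delta$.
\end{proof}

\section{Clustering guarantees and the size of surrogates}
\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
Compute an $(\alpha,\eps/2,\eps^2/(64k))$-surrogate, and fix $\nu$. Let
$\mathcal E$ be the event that the distance bound in \eqref{eq:surrogate} fails
for some atom of $\nu$. Then $\Prob(\mathcal E)\le\eps^2/64$, and always
$\norm{\widehat X-X}\le4$. For any $U\sim\nu$ jointly distributed with
$(X,\widehat X)$,
\[
 \bigl|\norm{\widehat X-U}-\norm{X-U}\bigr|
 \le\alpha\norm{X-U}+\eps/2+4\cdot\one_{\mathcal E}.
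\]
For $p\le2$, the last two terms have $L^p$ norm at most $\eps$. Choose $U$ by
gluing an optimal coupling of $(P,\nu)$ to $(X,\widehat X)$. Minkowski's
inequality gives $\mathsf W_p(Q,\nu)\le(1+\alpha)\mathsf W_p(P,\nu)+\eps$.
Gluing an optimal coupling of $(Q,\nu)$ instead gives
$\mathsf W_p(Q,\nu)\ge(1-\alpha)\mathsf W_p(P,\nu)-\eps$. This is
\eqref{eq:wasserstein}.

By \eqref{eq:wasserstein} and $\mathrm{OPT}\le1$, it remains to cluster $Q$
approximately with centers in $\R^d$. For $k$-means, the last coordinate adds
the same nonnegative constant to every cost. We run the given algorithm on the
first $d$ coordinates.

For $k$-median, let $n=\lceil3k/(\alpha\eps)\rceil$. Split each atom $(x,h)$
equally among the points $(x,he_j)\in\R^{d+n}$, $1\le j\le n$. This preserves
the cost of centers in $\R^d$. Run the given algorithm in $\R^{d+n}$, and
replace each returned center $(c,c')$ by $(c,0)$. If $c'\ne0$, then
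\[
 \norm{(x,he_j)-(c,c')}^2\ge\norm{x-c}^2+h^2\bigl(1-(c'_j)^2/\norm{c'}^2\bigr).
\]
At most $k/\alpha$ indices $j$ have $(c'_j)^2>\alpha\norm{c'}^2$ for some
center. For the other indices, the replacement increases distances by a factor
of at most $(1-\alpha)^{-1/2}$. The exceptional indices carry mass at most
$\eps/3$, and their distances increase by at most $h\le3$. The claimed bound
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X'$ consist of the first $d$ coordinates of $\widehat X$, and fix a unit
vector $u$. Apply \eqref{eq:surrogate} to $c=\pm u$. Except with probability
$2\tau$, both distances are preserved within $3\alpha$, and their squares
within $13\alpha$. The two squared distances differ by $4u^\top X$ for $X$ and
by $4u^\top X'$ for $\widehat X$. Thus
\begin{equation}
 \Prob\bigl(|u^\top(X-X')|>7\alpha\bigr)\le2\tau .
 \label{eq:directions}
\end{equation}
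Now take $u=g/\norm g$ with $g$ an independent standard Gaussian vector. If
$|g_1|>28\alpha\sqrt d$ and $\sum_{i>1}g_i^2\le2d$, then $|u_1|>14\alpha$. These
two events are independent, and the second has probability at least $1/2$.
Using $\Prob(|g_1|>b)\ge\frac27e^{-b^2}$ for $b\ge0$,
\[
 \Prob(|u_1|>14\alpha)\ge e^{-784\alpha^2d}/7\ge\sqrt\tau/7\ge4\tau .
\]
Averaging \eqref{eq:directions} over $u$ and using rotation invariance gives
$\Prob(\norm{X-X'}\ge1/2)\le1/2$. So the balls of radius $1/2$ around the
possible values of $X'$ cover at least half of the sphere. The part of the
sphere in one such ball lies in a cap $\{x:v^\top x\ge\sqrt3/2\}$ with
$\norm v=1$. This cap has measure at most $e^{-3d/8}$, which proves the bound.
\end{proof}

\section{Discussion}
For $k$-means and $k$-median, a broadband Fourier sketch of polynomial size
supports the same polynomial-time approximation ratios as the data, up to
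$1+\alpha$ and a small additive error. Some additive error is unavoidable for
noisy sketches, since moving mass $\eta/2$ anywhere in the ball changes each
coordinate by at most $\eta$. The noise bound is adversarial, so it also covers
sufficiently small errors from sampling, quantization or a privacy mechanism.

These are complexity results, and the constants in the exponents are very
large. Our sketch is much longer than the $\widetilde O(k^2d)$ features of
\cite{gbkt2}, and it uses many frequency scales. We make no claim about
minimizing their single-scale objective. Theorem~\ref{thm:lower} fixes the
order of the exponent for surrogates, but a smaller exponent may suffice for a
single task such as $k$-means. Positivity enters both the compression bound and
the overlap bound, so signed measures would need a different argument.

\end{document}
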